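\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ie}{\textit{i.e.}, }
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ra}{\rightarrow}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\vars}{\operatorname{\mathit{Var}}}
\newcommand{\mgu}{\operatorname{\mathit{mgu}}}
\newcommand{\pos}{\operatorname{\mathit{Pos}}}
\newcommand{\unf}{\operatorname{\mathit{Unf}}}
\newcommand{\DP}{\operatorname{\mathit{DP}}}
\newcommand{\rules}{\operatorname{\mathit{Rules}}}
\newcommand{\sequence}[1]{\langle{#1}\rangle}
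\newcommand{\asym}{\mathsf{a}}
\newcommand{\bsym}{\mathsf{b}}
\newcommand{\csym}{\mathsf{c}}
\newcommand{\dsym}{\mathsf{d}}
\newcommand{\fsym}{\mathsf{f}}
\newcommand{\gsym}{\mathsf{g}}
\newcommand{\ksym}{\mathsf{k}}
\newcommand{\ssym}{\mathsf{s}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\nti}{\textsf{NTI}}

\title{Limits of Unfolding for Proving\\ Non-Termination in Term Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we answer Payet's question whether the dependency pair
unfolding of a non-terminating term rewrite system is always
non-terminating. It is for left-linear, right-linear and locally confluent
overlay systems, but not in general. The failure is shared by all
unfoldings of dependency pairs that build each rewrite sequence from two
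shorter ones and produce finitely many sequences of each length. All of them
terminate on a fixed non-terminating system with a single rule, and on a
non-duplicating system with three rules that admits a binary chain. We also
prove an exponential lower bound for the detection of cycles. A decidable
restriction on the positions rewritten in unfolded sequences of at most
eight steps either makes unfolding fail on some system with a cycle or, on
some input, allows $2^d$ positions of depth $d+1$ for every $d$.
\end{abstract}

\section{Introduction}\label{sect:intro}
This paper is about what is lost when a term rewrite system (TRS) is
unfolded. A common way to prove non-termination has two phases. First,
finite rewrite sequences are compressed into single rules. Then, a
criterion is used to find an infinite rewrite sequence made of these rules.
No improvement of the criterion can help if the first phase has produced a
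terminating set of rules. We show that this happens, that it cannot be
prevented by a finitely branching method, and that it does not happen for
three standard classes of TRSs. Sections~\ref{sect:intro-unf}--\ref{sect:intro-complete}
describe these results informally.

\subsection{Dependency Pair Unfolding}\label{sect:intro-unf}
In~\cite{payet24}, Payet studies two forms of non-termination, loops and
binary chains, which his tool \nti{} searches for in unfolded programs. For
logic programs with the leftmost selection rule, the unfolding that he uses
preserves non-termination~\cite{codishT99}. For a TRS $\cR$, he considers
the set $\unf(\cR)$ obtained from the dependency pairs of $\cR$ by narrowing
forwards and backwards, at variable positions as well as non-variable ones
(see Definition~\ref{def:unf}). If $\unf(\cR)$ is non-terminating then so is
$\cR$. The converse is left open in~\cite[Section~1.4.1]{payet24}. It is
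false, already for a TRS with a cycle of length two.

\begin{example}\label{ex:intro}
Let $\cR$ consist of the rules
\[\big(\asym,\bsym\big) \qquad
\big(\fsym(x,y,y,\ssym(\asym)),\ \fsym(\ssym(\asym),\ssym(\bsym),x,x)\big)\]
It has the cycle
\[\fsym(\ssym(\asym),\ssym(\bsym),\ssym(\bsym),\ssym(\asym)) \ra
\fsym(\ssym(\asym),\ssym(\bsym),\ssym(\asym),\ssym(\asym)) \ra
\fsym(\ssym(\asym),\ssym(\bsym),\ssym(\bsym),\ssym(\asym))\]
The second step takes place strictly below $x$ in the right-hand side and
strictly below $y$ in the left-hand side. Let us check that narrowing never
finds it.

Call two terms \emph{tied} if they are the same variable or both have their
root in $\{\asym,\bsym,\fsym\}$. Consider a rule obtained from a dependency
pair by narrowing below the root. Its left-hand side is
$\fsym^\sharp(u_1,u_2,u_3,\ssym(\asym))$ with $u_2,u_3$ tied, and its
right-hand side is $\asym^\sharp$ or
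$\fsym^\sharp(v_1,\ssym(\bsym),v_3,v_4)$ with $v_3,v_4$ tied. Indeed,
$\ssym(\asym)$ cannot be narrowed backwards and $\ssym(\bsym)$ cannot be
narrowed forwards. Moreover, $x$ and $y$ only occur directly below the root,
so they can only be instantiated by a side of a rule, and all these sides
have their root in $\{\asym,\bsym,\fsym\}$.

Suppose that such a right-hand side and such a left-hand side have a common
instance. Its fourth argument is $\ssym(\asym)$, so $v_3=v_4$ is a variable
and its third argument is $\ssym(\asym)$. Its second argument is
$\ssym(\bsym)$, so $u_2=u_3$ is a variable and its third argument is
$\ssym(\bsym)$. This is a contradiction. Hence narrowing at the root is
never possible, and $\unf(\cR)$ does not even have a rewrite sequence of
length two.
\end{example}

\subsection{Other Unfoldings}\label{sect:intro-other}
Example~\ref{ex:intro} is easy to circumvent. One may guess a few symbols
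below a variable before narrowing. One may also unify a subterm of the
left-hand side with a subterm of the right-hand side, as the guided
unfolding of~\cite{payet18} does. So the real question is whether some
extension of $\unf$ along these lines preserves non-termination.

We call \emph{unfolding} any set of finite rewrite sequences, over the rules
and the dependency pairs, in which each sequence of length at least two is
assembled from two shorter ones (Definition~\ref{def:unfolding}). We assume
nothing about the way substitutions and positions are chosen. An unfolding
is \emph{finitary} if it has finitely many sequences of each length. This
covers $\unf$, overlap closures of dependency pairs, bounded guessing and
unification within a rule. We prove the following.
\begin{itemize}
\item There is a non-duplicating TRS with three rules and a binary chain,
all of whose finitary unfoldings terminate (Theorem~\ref{thm:three}).
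\item There is a non-terminating TRS with \emph{one} rule, all of whose
finitary unfoldings terminate (Theorem~\ref{thm:one}).
\end{itemize}

A fixed TRS with a loop cannot have this property, because an unfolding may
simply contain the loop. In this case, the lower bound is on methods that
have to work for all inputs.
\begin{itemize}
\item Suppose that an algorithm decides, given a TRS, which positions may be
rewritten in unfolded sequences of at most eight steps. If every TRS with a
cycle has a non-terminating unfolding that obeys this restriction then, for
some TRS, the algorithm allows $2^d$ positions of depth $d+1$ for every $d$
(Theorem~\ref{thm:cycles}).
\end{itemize}
Up to the base of the exponential, this is the number of all positions of
that depth. In particular, neither a computable bound on the depth nor a
computable finite set of periodic families of positions is enough
(Corollary~\ref{coro:cycles}).

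\subsection{Complete Cases}\label{sect:intro-complete}
On the positive side, $\unf$ preserves the non-termination of left-linear
TRSs, of right-linear TRSs and of locally confluent overlay TRSs
(Theorem~\ref{thm:complete}). Our examples show that the usual relaxations
of these conditions fail. It is not enough that the TRS be non-duplicating,
or confluent, or an overlay system, or that each rule be linear on one of
its sides.

\subsection{Content of the Paper}
Section~\ref{sect:prel} fixes the notations. Section~\ref{sect:abstract}
defines unfoldings and proves the lemma behind all our lower bounds. We
apply it to the two fixed TRSs in Section~\ref{sect:binary} and to cycles in
Section~\ref{sect:cycles}. The complete cases are treated in
Section~\ref{sect:complete}. Section~\ref{sect:rel-work} discusses earlier
work and Section~\ref{sect:conclusion} concludes.

\section{Preliminaries}\label{sect:prel}
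We recall terms and rewriting in Section~\ref{sect:terms}, and dependency
pairs and their unfolding in Section~\ref{sect:dp}. Standard notions that we
do not define can be found in~\cite{baaderN98}.

\subsection{Terms and Rewriting}\label{sect:terms}
Signatures are finite. A \emph{position} is a finite word of positive
integers and its \emph{depth} is its length. The root position is
$\epsilon$. We write $\vars(t)$ for the set of variables of a term $t$,
$t|_p$ for its subterm at $p$, and $t[s]_p$ for the result of replacing this
subterm by $s$. A \emph{context} has exactly one hole $\square$. Our
examples use a unary symbol $\ssym$. The \emph{height} of a term $t$ is the
largest $k$ such that $t$ has the form $\ssym^k(t')$.

A \emph{rule} is a pair $(u,v)$ of terms such that $u$ is not a variable and
$\vars(v)\subseteq\vars(u)$. A \emph{TRS} is a finite set of rules. For
$r=(u,v)$, we write $s\ra_{(r,p)}t$ if $s|_p=u\sigma$ and $t=s[v\sigma]_p$
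for some substitution $\sigma$. The relations $\ra_r$ and $\ra_\cR$ are the
corresponding unions. If $w$ is a finite sequence of rules then $\ra_w$ is
the composition, from left to right, of their relations. A \emph{cycle} is a
rewrite sequence $t\ra_\cR^+t$ and a \emph{loop} is a rewrite sequence
$t\ra_\cR^+c[t\sigma]$. A \emph{binary chain}~\cite{payet24} is an infinite
chain for a relation of the form ${\ra_{w_1}^*}\circ{\ra_{w_2}}$.

A term is \emph{linear} if no variable occurs twice in it. A rule $(u,v)$ is
\emph{left-linear} if $u$ is linear, \emph{right-linear} if $v$ is linear,
and \emph{non-duplicating} if no variable occurs more often in $v$ than in
$u$. A TRS has one of these properties if all its rules have it. The
\emph{defined symbols} of a TRS are the roots of its left-hand sides. In a
\emph{constructor system}, they do not occur below the root of a left-hand
side. In an \emph{overlay system}, all critical overlaps are at the root.
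Every constructor system is an overlay system.

\subsection{Dependency Pairs}\label{sect:dp}
Let $\cR$ be a TRS. With each defined symbol $\fsym$ comes a fresh symbol
$\fsym^\sharp$. For a term $t=\fsym(t_1,\dots,t_n)$, we let
$t^\sharp=\fsym^\sharp(t_1,\dots,t_n)$ and we call $t^\sharp$ a \emph{marked
term}. Marks only occur at the root, and substitutions never introduce them.
The set $\DP(\cR)$ of \emph{dependency pairs} consists of all
$(u^\sharp,t^\sharp)$ such that $(u,v)\in\cR$ and $t$ is a subterm of $v$
with a defined root. A set of rules between marked terms \emph{terminates}
if no marked term starts an infinite rewrite sequence with these rules.

A \emph{step} is a rewrite $s\ra_{(r,p)}t$, where $s$ is a term or a marked
term. It is an \emph{$\cR$-step} if $r\in\cR$ and a \emph{DP-step} if
$r\in\DP(\cR)$. DP-steps always take place at the root. A \emph{run} of
$\cR$ is an infinite sequence of consecutive steps, infinitely many of which
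are DP-steps.

\begin{theorem}[\cite{artsG00}, see also~\cite{hirokawaM04}]\label{thm:dp}
A TRS $\cR$ is non-terminating if and only if it has a run. In that case, it
has a run in which every marked term is terminating for $\ra_\cR$. If $\cR$
is not innermost terminating then it has a run in which every DP-step starts
from a normal form of $\ra_\cR$.
\end{theorem}

The next definition spells out the one given
in~\cite[Section~1.4.1]{payet24}.

\begin{definition}\label{def:unf}
The set $\unf(\cR)$ is the least set of rules that contains $\DP(\cR)$ and
is closed under renaming and under the following operations. Let
$(u,v)\in\unf(\cR)$ and let $(u',v')$ be a variant, variable disjoint with
$(u,v)$, of an element of $\cR\cup\DP(\cR)$.
\begin{itemize}
\item (Forward narrowing) If $\theta=\mgu(v|_p,u')$ then
$(u\theta,v[v']_p\theta)\in\unf(\cR)$.
\item (Backward narrowing) If $\theta=\mgu(u|_p,v')$ then
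$(u[u']_p\theta,v\theta)\in\unf(\cR)$.
\end{itemize}
Here, $p=\epsilon$ if $(u',v')$ is a dependency pair. Otherwise, $p$ is any
other position, possibly that of a variable.
\end{definition}

\section{Abstract Unfoldings}\label{sect:abstract}
Each unfolded rule stands for a finite rewrite sequence, and we work with
these sequences. A \emph{derivation} is a finite non-empty sequence $\delta$
of consecutive steps. Its \emph{length} is the number of these steps.
Applying a substitution $\sigma$ to all its terms yields the \emph{instance}
$\delta\sigma$, which uses the same rules at the same positions. Placing all
its terms in a context $c$ yields $c[\delta]$. If the terms of $\delta$ are
marked, only $c=\square$ is allowed. A \emph{factor} of a derivation or run
is a derivation made of some of its consecutive steps.

\begin{definition}\label{def:unfolding}
An \emph{unfolding} of a TRS $\cR$ is a set $\cU$ of derivations with the
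following property. Each element of $\cU$ of length at least two is the
concatenation of two derivations, each of which is a single step or has the
form $c[\delta\sigma]$ with $\delta\in\cU$.
\begin{itemize}
\item $\rules(\cU)$ is the set of all $(u,v)$ such that some element of
$\cU$ that contains a DP-step leads from $u$ to $v$. We say that $\cU$
\emph{terminates} if $\rules(\cU)$ does.
\item $\pos_n(\cU)$ is the set of positions of the steps in those elements
of $\cU$ that contain a DP-step and have length at most $n$.
\item $\cU$ is \emph{finitary} if, for all $n$, it has finitely many elements
of length $n$ up to renaming.
\end{itemize}
\end{definition}

If $\cU$ is finitary then each $\pos_n(\cU)$ is finite. By
Theorem~\ref{thm:dp}, a TRS with a non-terminating unfolding is
non-terminating. Conversely, the set of all derivations is an unfolding,
and it is non-terminating whenever $\cR$ is. So the issue is how small a
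non-terminating unfolding can be.

\begin{lemma}\label{lem:unf-finitary}
For all TRSs $\cR$, there is a finitary unfolding $\cU_\cR$ with
$\rules(\cU_\cR)=\unf(\cR)$. The finite set $\pos_n(\cU_\cR)$ can be computed
from $\cR$ and $n$.
\end{lemma}
\begin{proof}
We perform the construction of Definition~\ref{def:unf} on derivations. We
start from the one-step derivations $u\ra v$ with $(u,v)\in\DP(\cR)$.
Forward narrowing turns $\delta$ into $\delta\theta$ followed by one step.
Backward narrowing turns it into one step followed by $\delta\theta$. So we
get an unfolding. Its elements of length $n+1$ are computed from those of
length $n$ by trying finitely many rules and positions.
\end{proof}

\begin{example}\label{ex:extensions}
The construction above may be extended with any of the following
operations.
\begin{enumerate}
\item Start from the rules of $\cR$ too, and narrow with derivations that
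have already been produced, as in the overlap closure~\cite{guttagKM83}.
\item Just before narrowing, instantiate the variables by arbitrary terms of
depth at most $b(\cR)$, for a given computable function $b$.
\item Apply to a derivation the mgu of two of its subterms.
\end{enumerate}
The result is an unfolding, because the decomposition required in
Definition~\ref{def:unfolding} is inherited by instances. It is finitary, by
induction on the length. Indeed, finitely many derivations of length $n$ are
obtained by narrowing shorter ones, and each non-trivial use of the third
operation decreases the number of variables. Again, the sets $\pos_n$ can be
computed.
\end{example}

\subsection{Unavoidable Positions}
A long derivation in a finitary unfolding may well rewrite at deep
positions. However, it has to be assembled from short ones. So it suffices
to force a deep step into every short factor of a run.

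\begin{definition}
Let $L\geq 2$. A set $Q$ of positions is \emph{$L$-unavoidable} in $\cR$ if
every run of $\cR$ has a suffix in which any $L$ consecutive steps include a
DP-step and a step at a position in $Q$.
\end{definition}

\begin{lemma}\label{lem:key}
If $Q$ is $L$-unavoidable in $\cR$ and $\cU$ is a non-terminating unfolding
of $\cR$ then $\pos_{2L-2}(\cU)\cap Q\neq\emptyset$.
\end{lemma}
\begin{proof}
An infinite rewrite sequence for $\rules(\cU)$ expands into a run
$(\delta_0\sigma_0)(\delta_1\sigma_1)\cdots$, where each $\delta_i$ is in
$\cU$ and contains a DP-step. After dropping finitely many
$\delta_i\sigma_i$, we may assume that any $L$ consecutive steps of this run
include a DP-step and a step at a position in $Q$.

If all the $\delta_i$ have length less than $L$ then we are done, as one of
them has a step at a position in $Q$. Otherwise, consider the elements of
$\cU$ of length at least $L$ that have an instance which is a factor of the
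run. Let $\delta$ be a shortest one. It contains a DP-step and a step at a
position in $Q$, so it remains to bound its length.

Suppose that this length is at least $2L-1$. Then one of the two parts of
$\delta$ has length at least $L$. As $L\geq2$, this part has the form
$c[\delta'\sigma]$ with $\delta'\in\cU$. An instance of it is a factor of
the run, so it contains a DP-step and hence $c=\square$. Thus an instance of
$\delta'$ is a factor of the run. As $\delta'$ is shorter than $\delta$,
this contradicts the choice of $\delta$.
\end{proof}

We let $Q_d$ denote the set of positions of depth at least $d$.

\section{Binary Chains}\label{sect:binary}
Our first TRS is built on a two-counter system like the one that illustrates
binary chains in~\cite[Section~5]{payet24}. The pair $(m+1,n)$ becomes
$(m,n+1)$, and $(0,n)$ becomes $(n+1,0)$. We add two copies of each counter.
Each move makes one copy too large by one, and the error can only be
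corrected at the bottom of that copy.

\begin{definition}
We let $\cR_3=\{r_0,r_1,r_2\}$ and $\cR_4=\cR_3\cup\{r_3\}$, where
\begin{align*}
r_0&=\big(\ssym(\asym),\ \asym\big)\\
r_1&=\big(\fsym(\ssym(z),z',\ssym(x),\ssym(x),y,y),\
  \fsym(z,\ssym(z'),x,\ssym(x),\ssym(y),\ssym^2(y))\big)\\
r_2&=\big(\fsym(\zero,z',\asym,\asym,y,y),\
  \fsym(\ssym(z'),\zero,\ssym(y),\ssym^2(y),\asym,\ssym(\asym))\big)\\
r_3&=\big(\fsym(x_1,\dots,x_6),\ \csym\big)
\end{align*}
For all $m,n\in\nat$, we let
\begin{align*}
t_{m,n}&=\fsym\big(\ssym^m(\zero),\ssym^n(\zero),\ssym^m(\asym),
  \ssym^m(\asym),\ssym^n(\asym),\ssym^n(\asym)\big)\\
t'_{m,n}&=\fsym\big(\ssym^m(\zero),\ssym^n(\zero),\ssym^m(\asym),
  \ssym^{m+1}(\asym),\ssym^n(\asym),\ssym^{n+1}(\asym)\big)
\end{align*}
\end{definition}

\begin{lemma}\label{lem:three-basic}
The TRSs $\cR_3$ and $\cR_4$ are non-duplicating and have a binary chain.
Moreover, $\cR_4$ is confluent.
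\end{lemma}
\begin{proof}
No rule duplicates a variable. We have
\[t_{m+1,n}\ra_{r_1}t'_{m,n+1}\qquad
t_{0,n}\ra_{r_2}t'_{n+1,0}\qquad
t'_{m,n}\ra_{r_0}^2t_{m,n}\]
So $t_{0,0}$ starts a binary chain with $w_1=\sequence{r_1,r_0,r_0}$ and
$w_2=\sequence{r_2,r_0,r_0}$.

For confluence, define a map $N$ on terms as follows. We let
$N(\fsym(\dots))=\csym$, and $N(\ssym(t))=\asym$ if $N(t)=\asym$. In all
other cases, $N$ keeps the root symbol and is applied to the arguments. By
induction, $t\ra^*_{\cR_4}N(t)$. Both sides of any instance of a rule have
the same image, so $s\ra_{\cR_4}t$ implies $N(s)=N(t)$. Hence all reducts of
a term $s$ rewrite to $N(s)$.
\end{proof}

The next proposition has to deal with all runs, whatever their first term.

\begin{proposition}\label{prop:three}
For all $d$, the set $Q_d$ is $4$-unavoidable in $\cR_3$ and in $\cR_4$.
\end{proposition}
\begin{proof}
Let $\cR$ be one of these TRSs and consider a run of $\cR$. Let
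$r_1^\sharp$ and $r_2^\sharp$ be obtained by marking both sides of $r_1$ and
$r_2$. All other dependency pairs have $\ssym^\sharp$ at the root of their
right-hand side, and no dependency pair has it at the root of its left-hand
side. So all DP-steps of the run use $r_1^\sharp$ or $r_2^\sharp$. An
$\cR$-step never increases the height of a term, and $r_1^\sharp$ decreases
that of the first argument. Hence $r_2^\sharp$ is used infinitely often.

Let $h_i$ denote the height of the $i$-th argument of the current marked
term. We note that $\ssym^k(\zero)$ is irreducible and that $\ssym^k(\asym)$
can only be rewritten to $\ssym^{k-1}(\asym)$, at depth $k-1$, when $k>0$.
Inspection of the rules now gives two invariants.
\begin{itemize}
\item After the first use of $r_2^\sharp$, argument 2 has the form
$\ssym^k(\zero)$, arguments 5 and 6 have the form $\ssym^k(\asym)$, and
$h_5\leq h_2$.
\item After the second use of $r_2^\sharp$, argument 1 has the form
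$\ssym^k(\zero)$, arguments 3 and 4 have the form $\ssym^k(\asym)$, and
$h_3\leq h_1$.
\end{itemize}
Consider the suffix in which both hold. Let $e_1=h_1-h_3$ and $e_2=h_2-h_5$.
These numbers are non-negative, and neither an $\cR$-step nor $r_1^\sharp$
decreases them. A step with $r_2^\sharp$ requires $e_1=0$, and the value of
$e_1$ after it is that of $e_2$ before it. As there are infinitely many such
steps, we always have $e_1=0$, and therefore also $e_2=0$.

The left-hand sides require arguments 3 and 4 to be equal, and likewise
arguments 5 and 6. So, in this suffix, each DP-step starts from some
$t_{m,n}^\sharp$ and ends in some $(t'_{m',n'})^\sharp$. As $e_1$ and $e_2$
remain zero, arguments 3 and 5 are not rewritten. So exactly two $\cR$-steps
occur before the next DP-step, one in argument 4 and one in argument 6.
Their positions have depths $m'+1$ and $n'+1$.

The sum $m+n$ is preserved by $r_1^\sharp$ and increased by $r_2^\sharp$, so
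it tends to infinity. Hence, eventually, each such pair of $\cR$-steps has a
step at a position in $Q_d$. Any four consecutive steps include a DP-step
and such a pair.
\end{proof}

Lemma~\ref{lem:key} and Proposition~\ref{prop:three} give our first lower
bound.

\begin{theorem}\label{thm:three}
If $\cU$ is a non-terminating unfolding of $\cR_3$ or $\cR_4$ then
$\pos_6(\cU)$ is infinite. Hence all finitary unfoldings of these two
non-terminating TRSs terminate. In particular, $\unf(\cR_3)$ and
$\unf(\cR_4)$ terminate.
\end{theorem}

\begin{example}\label{ex:guided}
The guided unfolding of~\cite{payet18} is not literally $\unf$. It starts
from the simple cycles of the estimated dependency graph, narrows their
rules, unifies subterms of neighbouring rules and merges neighbours. A rule
is tested for non-termination once its cycle has become a singleton.
Instantiation between neighbours need not be finitary. Nevertheless, the set
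of rules that are tested for $\cR_3$ terminates, as we now show.

Each tested rule stands for a derivation that uses each of $r_1^\sharp$ and
$r_2^\sharp$ at most once. Those that only use $r_1^\sharp$ come from a
cycle that is a singleton from the start. They are produced by narrowing and
by the third operation of Example~\ref{ex:extensions}, so there are finitely
many of each length. Now, expand an infinite sequence of tested rules into a
run. By the proof of Proposition~\ref{prop:three}, arbitrarily late in this
run there are four successive DP-steps that all use $r_1^\sharp$. The middle
two belong to derivations without any other DP-step, which therefore have
length at most five. These two derivations cover both $\cR$-steps between
their DP-steps, and the larger of the two depths is unbounded. This is a
contradiction.
\end{example}

\subsection{A Single Rule}
Now, we reduce the number of rules to one. We place the two moves of the
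counters in the same right-hand side, as Zantema and Geser do in their
non-looping rule~\cite{zantemaG96}. The new difficulty is that this rule
must also perform the deep steps. So it has to create redexes, although its
right-hand side cannot contain one, since that would be a loop. We create
them from a term $t$ that only becomes a redex when $z$ is bound to $\csym$.

\begin{definition}
Let $\fsym$ have arity ten. We let $\cR_1=\{(u,\gsym(v_1,v_2))\}$, where
\begin{align*}
u&=\fsym\big(\csym,\ z,\ \fsym(z_1,\dots,z_{10}),\ \gsym(w,w'),\
  \ssym(x),\ y,\ \ssym(x'),\ y',\ \ssym(x'),\ y'\big)\\
t&=\fsym\big(z,\ \dsym,\ \fsym(\dsym,\dots,\dsym),\ \gsym(\dsym,\dsym),\
  \ssym(\dsym),\ \dsym,\ \ssym(\dsym),\ \dsym,\ \ssym(\dsym),\ \dsym\big)\\
v_1&=\fsym\big(z,\ z,\ t,\ t,\ x,\ \ssym(y),\ x',\ \ssym(y'),\ x,\
  \ssym(y)\big)\\
v_2&=\fsym\big(z,\ z,\ x,\ t,\ \ssym^2(y),\ t,\ \ssym^2(y'),\
  \gsym(w,w'),\ \ssym^2(y),\ t\big)
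\end{align*}
Here, $w$ and $w'$ are variables. Let $\tau$ map all variables of $u$ to
$\dsym$. We let $\alpha=u\tau=t\{z\mapsto\csym\}$ and
$\beta=\gsym(v_1,v_2)\tau$. An \emph{$\alpha$-numeral} is a term
$\ssym^k(\alpha)$, a \emph{$\beta$-numeral} is a term $\ssym^k(\beta)$, and
a \emph{numeral} is either of these.
\end{definition}

Every subterm of $\beta$ with root $\fsym$ has $\dsym$ as its first argument,
and so does every proper subterm of $\alpha$ with root $\fsym$. Hence
$\beta$-numerals are irreducible, and the only step from $\ssym^k(\alpha)$
leads to $\ssym^k(\beta)$ and takes place at depth $k$.

\begin{lemma}\label{lem:one-nonterm}
The TRS $\cR_1$ is non-terminating.
\end{lemma}
\begin{proof}
For all $m,n\in\nat$, let
\[a_{m,n}=\fsym^\sharp\big(\csym,\csym,\alpha,\beta,
\ssym^m(\alpha),\ssym^n(\alpha),\ssym^m(\beta),\ssym^n(\beta),
\ssym^m(\beta),\ssym^n(\beta)\big)\]
This is an instance of $u^\sharp$ if $m\geq1$. Applying
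$(u^\sharp,v_1^\sharp)$ to $a_{m+1,n}$ and then rewriting arguments 4, 9 and
10 yields $a_{m,n+1}$. Applying $(u^\sharp,v_2^\sharp)$ to $a_{1,n}$ and
then rewriting the same arguments yields $a_{n+2,0}$. So $a_{1,0}$ starts a
run.
\end{proof}

\begin{proposition}\label{prop:one}
For all $d$, the set $Q_d$ is $18$-unavoidable in $\cR_1$.
\end{proposition}
\begin{proof}
An $\cR_1$-step replaces a subterm with root $\fsym$ by one with root
$\gsym$. So it preserves heights, and no term other than $\csym$ rewrites
to $\csym$. Consider a run.
\begin{itemize}
\item First, we determine its DP-steps. The dependency pairs have the
left-hand side $u^\sharp$ and the right-hand sides $v_1^\sharp$,
$v_2^\sharp$, $t^\sharp$ and $\fsym^\sharp(\dsym,\dots,\dsym)$. No marked
term of the run has $\dsym$ as its first argument, as no DP-step could
follow. This excludes the fourth pair. It also excludes the third one,
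because the next DP-step would bind $z$ to $\dsym$ and thus produce the
first argument $\dsym$. So there are only \emph{$v_1$-steps} and
\emph{$v_2$-steps}. Each binds $z$ to a term that must rewrite to $\csym$,
hence to $\csym$ itself, and so it instantiates $t$ to $\alpha$. As
$v_1$-steps decrease the height of argument 5, there are infinitely many
$v_2$-steps.

\item Then, we show that the initial arguments disappear. After the first
DP-step, argument 4 is always $\alpha$ or $\beta$. So all later DP-steps
match $\gsym(w,w')$ with $\beta$. From the next $v_2$-step on, arguments 6
and 10 are numerals and argument 8 is a $\beta$-numeral. From the following
$v_2$-step on, arguments 5 and 9 are numerals and argument 7 is a
$\beta$-numeral. After one more DP-step, argument 3 is always a numeral too.
We only consider the suffix that starts there. In it, there are at most
eight $\cR_1$-steps between two successive DP-steps.

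\item Next, we show that arguments 5 and 6 are always $\alpha$-numerals. A
$v_2$-step moves the value of $x$ to argument 3, which must have the root
$\fsym$ at the next DP-step. The only numeral that has a reduct with this
root is $\alpha$. So argument 5 is $\ssym(\alpha)$ before each $v_2$-step.
A $\beta$-numeral in argument 5 would remain one until the next $v_2$-step,
which is impossible. A $\beta$-numeral in argument 6 would remain one until
the next $v_2$-step, which would put a $\beta$-numeral in argument 5.

\item Finally, let $m$ and $n$ be the heights of arguments 5 and 6. A
$v_1$-step preserves $m+n$ and a $v_2$-step turns $(1,n)$ into $(n+2,0)$. So
$m+n$ tends to infinity. Just after a DP-step, arguments 9 and 10 are equal
to arguments 5 and 6, \ie to $\ssym^m(\alpha)$ and $\ssym^n(\alpha)$. At the
next DP-step, they must be equal to arguments 7 and 8, which are
$\beta$-numerals. So steps of depths $m+1$ and $n+1$ occur in between.
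\end{itemize}
Any 18 consecutive steps of the suffix include two DP-steps. If they occur
late enough, they therefore include a step at a position in $Q_d$.
\end{proof}

By Lemmas~\ref{lem:key} and~\ref{lem:one-nonterm} and
Proposition~\ref{prop:one}, we get:

\begin{theorem}\label{thm:one}
The one-rule TRS $\cR_1$ is non-terminating, and $\pos_{34}(\cU)$ is infinite
for each of its non-terminating unfoldings $\cU$. Hence all its finitary
unfoldings terminate. In particular, $\unf(\cR_1)$ terminates.
\end{theorem}

\section{Cycles}\label{sect:cycles}
If a TRS has a loop then some derivation with a DP-step leads from a marked
term to an instance of itself~\cite{gieslTS05}. The factors of this
derivation form a finite non-terminating unfolding. So the TRSs of
Section~\ref{sect:binary} have no loop, and a TRS with a loop only needs
finitely many positions. In this section, we show that these positions
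cannot be predicted, even for cycles.

Let $\cC$ be the class of constructor systems in which each rule is
left-linear or right-linear.

\begin{definition}
A \emph{position filter} is a map $S$ from TRSs to sets of positions such
that $\{(\cR,p)\mid p\notin S(\cR)\}$ is recursively enumerable. It
\emph{preserves cycles} if every $\cR\in\cC$ with a cycle has a
non-terminating unfolding $\cU$ such that $\pos_8(\cU)\subseteq S(\cR)$.
\end{definition}

In particular, $S$ is a position filter if $p\in S(\cR)$ is decidable from
$\cR$ and $p$. We do not require $\cU$ to be computable, and we do not
restrict the positions in its derivations of length greater than eight.

Our TRSs let a Turing machine choose the position of a step. For all
$p\in\{1,2\}^*$, we define a context $c_p$ whose hole is at position $p$:
\[c_\epsilon=\square\qquad c_{1p}=\ksym(c_p,\zero)\qquad
c_{2p}=\ksym(\zero,c_p)\]
We consider deterministic Turing machines that start on the empty tape. The
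\emph{output} of a halting machine is the longest word over $\{1,2\}$
immediately to the left of its head.

\begin{lemma}\label{lem:machine}
From a machine $M$, one can compute a left-linear TRS $P_M$, without the
symbols $\fsym,\gsym,\asym$, that has the following properties. The constant
$\init$ starts exactly one maximal sequence of rewrites at the root. This
sequence contains a term with root $\halt$ if and only if $M$ halts. In that
case, the only such term is its last one, which is
$\halt(c_p[\bsym],c_p[\csym])$ where $p$ is the output of $M$.
\end{lemma}
\begin{proof}
We use the usual encoding of a configuration as a term $q(l,r)$, where $q$
is the state and $l,r$ are the halves of the tape, written as stacks of
unary symbols. One rule rewrites $\init$ to the initial configuration. Each
transition is expressed by finitely many linear rules, no two of which apply
to the same configuration. For a halting state $q$, we add
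$(q(x,x'),\mathsf{out}(x,\bsym,\csym))$. For the tape symbols
$\mathsf{t}_1,\mathsf{t}_2$ that encode the letters $1,2$, we add
$(\mathsf{out}(\mathsf{t}_i(x),y,z),\mathsf{out}(x,c_i[y],c_i[z]))$. For
each other symbol at the top of the stack, and for the empty stack, we add a
rule with right-hand side $\halt(y,z)$.
\end{proof}

\begin{definition}
For all machines $M$, the TRS $\cH_M$ consists of $(\asym,\bsym)$,
$(\asym,\csym)$ and the following rules, where $i,j,w$ are variables and the
rules of $P_M$ are renamed apart:
\begin{align*}
\text{(test)}\quad&\big(\fsym(x,y,y,z,z,i,j,w),\ \gsym(x,y,z,i,j,w)\big)\\
\text{(move)}\quad&\big(\gsym(x,y,z,\ssym(i),j,u),\
  \fsym(x,y,x,z,x,i,\ssym(j),v)\big)\qquad\text{for all }(u,v)\in P_M\\
\text{(restart)}\quad&\big(\gsym(x,y,z,\zero,j,\halt(y',z')),\
  \fsym(x,y',x,z',x,j,\zero,\init)\big)
\end{align*}
\end{definition}

The defined symbols are $\asym$, $\fsym$ and $\gsym$. The test rule is
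right-linear and the others are left-linear, so $\cH_M\in\cC$. The
dependency pairs are the marked versions of the test, move and restart
rules. The arguments $i$ and $j$ are a clock, which forces a restart even
from a meaningless configuration.

\begin{proposition}\label{prop:machine}
If $M$ does not halt then $\cH_M$ is terminating. If $M$ halts with output
$p$ then $\cH_M$ has a cycle and $\{3p\}$ is $5$-unavoidable in $\cH_M$.
\end{proposition}
\begin{proof}
First, suppose that $M$ halts with output $p$. Let $n$ be the length of the
sequence of Lemma~\ref{lem:machine}, and start from
\[\gsym\big(c_p[\asym],c_p[\bsym],c_p[\csym],\ssym^n(\zero),\zero,\init\big)\]
After a move or a restart, we rewrite argument 3 to $c_p[\bsym]$ and
argument 5 to $c_p[\csym]$, and we apply the test rule. After $n$ moves and
one restart, we are back at the initial term. So there is a cycle.

Now, let $M$ be arbitrary and consider a run. Tests alternate with moves or
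restarts. No side of a rule of $\cH_M$ is a variable or has the root
$\ssym$, so $\cH_M$-steps preserve heights. The height of the third argument
from the end is preserved by tests and decreased by moves. Hence there are
infinitely many restarts. After the first one, the last argument is $\init$.
It then follows the sequence of Lemma~\ref{lem:machine}, whose terms contain
no defined symbol. So a second restart is only possible if $M$ halts. By
Theorem~\ref{thm:dp}, this proves the first claim.

Let $p$ be the output of $M$. From the second restart on, each move or
restart yields a marked term
\[\fsym^\sharp\big(s,\ c_p[\bsym],\ s,\ c_p[\csym],\ s,\ \dots\big)\]
in which all arguments other than the three copies of $s$ are irreducible.
The next test requires that $s$ rewrite both to $c_p[\bsym]$ and to
$c_p[\csym]$. A term that contains $\fsym$ or $\gsym$ only rewrites to terms
that contain one of them. So $s$ contains neither, and only
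$(\asym,\bsym)$ and $(\asym,\csym)$ are applied to it. Therefore $s$ belongs
to $\{c_p[\asym],c_p[\bsym]\}$ and to $\{c_p[\asym],c_p[\csym]\}$, \ie
$s=c_p[\asym]$.

This holds at every later move or restart, and DP-steps leave the first
argument unchanged. So the first argument is never rewritten again. Hence
the run ends with rounds of exactly four steps: a move or restart, two steps
at the positions $3p$ and $5p$ in either order, and a test. Any five
consecutive steps of these rounds include a DP-step and a step at $3p$.
\end{proof}

\begin{theorem}\label{thm:cycles}
Let $S$ be a position filter that preserves cycles. Then there is a
terminating TRS $\cR\in\cC$ such that $3p\in S(\cR)$ for all
$p\in\{1,2\}^*$. In particular, $S(\cR)$ has at least $2^d$ positions of
depth $d+1$, for all $d\in\nat$.
\end{theorem}
\begin{proof}
By Kleene's recursion theorem~\cite{rogers67}, a machine may use its own
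description. So there is a machine $M$ that computes $\cH_M$, enumerates the
complement of $S(\cH_M)$, and halts with output $p$ as soon as it finds a
position $3p$ with $p\in\{1,2\}^*$.

Suppose that $M$ halts with output $p$, so that $3p\notin S(\cH_M)$. By
Proposition~\ref{prop:machine}, $\cH_M$ has a cycle. Hence it has a
non-terminating unfolding $\cU$ with $\pos_8(\cU)\subseteq S(\cH_M)$. But
$3p\in\pos_8(\cU)$ by Proposition~\ref{prop:machine} and
Lemma~\ref{lem:key}, a contradiction.

So $M$ does not halt. This means that $S(\cH_M)$ contains all positions $3p$
with $p\in\{1,2\}^*$. Moreover, $\cH_M$ is terminating by
Proposition~\ref{prop:machine}.
\end{proof}

The bound is optimal up to the base of the exponential. Indeed, let $k$ be
the largest arity in the signature of $\cR$. The filter that allows all
words over $\{1,\dots,k\}$ preserves cycles and has $k^d$ positions of depth
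$d$.

\begin{corollary}\label{coro:cycles}
Suppose that $S(\cR)$ is given, for all TRSs $\cR$, in one of these ways:
\begin{itemize}
\item it consists of the positions of depth at most $b(\cR)$, where $b$ is a
computable function;
\item it is a finite union, computed from $\cR$, of sets
$p_0q_1^*p_1\cdots q_k^*p_k$, where the $p_i$ and $q_i$ are positions.
\end{itemize}
Then there is a TRS $\cR\in\cC$ with a cycle such that every unfolding $\cU$
of $\cR$ with $\pos_8(\cU)\subseteq S(\cR)$ terminates. In particular,
$\unf$ and each of its extensions in Example~\ref{ex:extensions} produce a
terminating set of rules from some TRS in $\cC$ with a cycle.
\end{corollary}
\begin{proof}
In both cases, membership in $S(\cR)$ is decidable. Moreover, for a fixed
$\cR$, the number of $p\in\{1,2\}^d$ with $3p\in S(\cR)$ is bounded by a
polynomial in $d$. So, by Theorem~\ref{thm:cycles}, $S$ does not preserve
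cycles. For the last claim, let $b(\cR)$ be an upper bound on the depths in
the set $\pos_8$ of the unfolding concerned. Such a bound is computable by
Lemma~\ref{lem:unf-finitary} and Example~\ref{ex:extensions}.
\end{proof}

\section{Complete Cases}\label{sect:complete}
In all our examples, a step lies below a repeated variable of a right-hand
side and below a repeated variable of a left-hand side. It can be neither
advanced nor postponed. When one of these moves is always possible, or when
such steps are not needed, $\unf$ preserves non-termination. We first recall
a well-known property of linear terms.

\begin{lemma}\label{lem:linear}
Let $\theta=\mgu(s,s')$, where $s$ is linear and variable disjoint with $s'$.
If the (possibly marked) term $t$ is linear and variable disjoint with $s$
then $t\theta$ is linear.
\end{lemma}
\begin{proof}
We run the unification algorithm, applying each binding to $t$. We maintain
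equations $s_1=s'_1,\dots,s_n=s'_n$ such that no variable occurs twice in the
tuple $(t,s_1,\dots,s_n)$ and no variable of an $s_i$ occurs in an $s'_j$.
Decomposing an equation preserves this. If $s_1$ is a variable then it
occurs nowhere else, so binding it just removes the first equation.
Otherwise, suppose that $s'_1$ is a variable $y$. It occurs at most once in
$t$ and in no $s_i$. So removing the first equation and applying
$\{y\mapsto s_1\}$ preserves the invariant too. In each case, the total size
of the $s_i$ decreases. At the end, $t$ has become a variant of $t\theta$.
\end{proof}

For a given TRS $\cR$, we write $U$ for $\unf(\cR)$, and $U_l$ (resp.\ $U_r$)
for the set of its left-linear (resp.\ right-linear) rules.

\begin{lemma}\label{lem:permute}
Let $s,s',t$ be marked terms.
\begin{enumerate}
\item If $\cR$ is right-linear and $s\ra_{U_r}s'\ra_\cR t$ then
$s\ra_\cR^*s''\ra_{U_r}t$ for some $s''$.
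\item If $\cR$ is left-linear and $s\ra_\cR s'\ra_{U_l}t$ then
$s\ra_{U_l}s''\ra_\cR^*t$ for some $s''$.
\item If $s$ is a normal form of $\ra_\cR$ and $s\ra_Us'\ra_\cR t$ then
$s\ra_Ut$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(u,v)$ be the unfolded rule that is used. Let the $\cR$-step use
$(u',v')$ at position $p$, so $p\neq\epsilon$. We rename these rules apart
and use one substitution $\sigma$ for both.
\begin{enumerate}
\item We have $s=u\sigma$, $v\sigma|_p=u'\sigma$ and
$t=v\sigma[v'\sigma]_p$. Suppose that $p$ is a non-variable position of $v$.
Then $\sigma$ is an instance of $\theta=\mgu(v|_p,u')$. So the rule
$(u\theta,v[v']_p\theta)$ of $U$ rewrites $s$ to $t$. It is right-linear by
Lemma~\ref{lem:linear}, because $v[v']_p$ is linear and variable disjoint
with $v|_p$. Otherwise, $p$ is at or below the position $q$ of a variable
$x$ in $v$. Let $\sigma'$ agree with $\sigma$, except that $x\sigma'=t|_q$.
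Then $x\sigma\ra_\cR x\sigma'$, so $s\ra_\cR^*u\sigma'$. As $v$ is linear,
$v\sigma'=t$.

\item We have $t=v\sigma$, $u\sigma|_p=v'\sigma$ and
$s=u\sigma[u'\sigma]_p$. If $p$ is a non-variable position of $u$ then, for
$\theta=\mgu(u|_p,v')$, the rule $(u[u']_p\theta,v\theta)$ of $U$ rewrites
$s$ to $t$. It is left-linear by Lemma~\ref{lem:linear}. Otherwise, $p$ is
at or below the position $q$ of a variable $x$ in $u$. Let $\sigma'$ agree
with $\sigma$, except that $x\sigma'=s|_q$. As $u$ is linear,
$s=u\sigma'$, and $v\sigma'\ra_\cR^*t$.

\item As $\vars(v)\subseteq\vars(u)$ and $u\sigma$ is a normal form, $p$ is a
non-variable position of $v$. We conclude by forward narrowing, as in the
first case.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:complete}
Let $\cR$ be a TRS that is left-linear, or right-linear, or a locally
confluent overlay system. Then $\cR$ is non-terminating if and only if
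$\unf(\cR)$ is.
\end{theorem}
\begin{proof}
The ``if'' part follows from Lemma~\ref{lem:unf-finitary} and
Theorem~\ref{thm:dp}. Suppose that $\cR$ is non-terminating.
\begin{itemize}
\item Let $\cR$ be left-linear, so that $\DP(\cR)\subseteq U_l$. Let $A$ be
the non-empty set of marked terms that start a run. For each $s\in A$, we
have $s\ra_\cR^*s'\ra_{U_l}t$ for some $s'$ and some $t\in A$. Repeated use
of Lemma~\ref{lem:permute}(2) gives $s\ra_{U_l}s''\ra_\cR^*t$, and then
$s''\in A$. So each element of $A$ has a $\ra_U$-successor in $A$.

\item Let $\cR$ be right-linear, so that $\DP(\cR)\subseteq U_r$. Let $A$ be
the set of marked terms that start an infinite
$({\ra_\cR}\cup{\ra_{U_r}})$-chain whose elements are all terminating for
$\ra_\cR$. It is non-empty by Theorem~\ref{thm:dp}. Let $B$ consist of the
elements of $A$ without a $\ra_\cR$-successor in $A$. Each element of $A$ is
terminating for $\ra_\cR$, so it rewrites to an element of $B$.

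Let $s\in B$. Then $s\ra_{U_r}s'$ for some $s'\in A$, and $s'\ra_\cR^*t$ for
some $t\in B$. Repeated use of Lemma~\ref{lem:permute}(1) gives
$s\ra_\cR^*s''\ra_{U_r}t$. All marked terms from $s$ to $s''$ are reducts of
$s$, hence terminating for $\ra_\cR$, and they lead to $t$. So they are in
$A$. As $s\in B$, we get $s''=s$. So each element of the non-empty set $B$
has a $\ra_U$-successor in $B$.

\item A locally confluent overlay system that is innermost terminating is
terminating~\cite{gramlich95}. So, in the last case, Theorem~\ref{thm:dp}
provides a run whose DP-steps start from normal forms $s_0,s_1,\dots$ of
$\ra_\cR$. Repeated use of Lemma~\ref{lem:permute}(3) gives
$s_n\ra_Us_{n+1}$ for all $n$.\qedhere
\end{itemize}
\end{proof}

By Theorem~\ref{thm:three}, ``right-linear'' cannot be replaced by
``non-duplicating'', and ``overlay'' cannot be dropped even if the TRS is
confluent. By Corollary~\ref{coro:cycles}, ``locally confluent'' cannot be
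dropped even for constructor systems, and the linear side cannot be chosen
rule by rule.

\section{Related Work}\label{sect:rel-work}
To the best of our knowledge, the question of~\cite{payet24} had not been
answered, and no lower bound was known for a whole class of unfoldings. The
closest results are the following.
\begin{itemize}
\item Payet introduced unfolding in both directions and at variable
positions in~\cite{payet08}, and its guided version in~\cite{payet18}. He
observes in~\cite{payet18} that loops may be missed when rules are
eliminated or when only some disagreement positions are selected. Our
results apply when nothing is pruned, and to every criterion that
establishes the non-termination of the unfolded rules. This includes
semi-unification and the recurrent pairs of~\cite{payet24}.

\item The idea of moving a step past a linear side of a rule, on which
Section~\ref{sect:complete} rests, is classical. Forward closures
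characterise the termination of right-linear TRSs~\cite{dershowitz81} and of
non-overlapping ones~\cite{geupel89}. Overlap closures are used to detect
cycles under linearity assumptions in~\cite{guttagKM83}, and to study loops
in~\cite{zantemaG96}. In~\cite{gieslTS05}, linearity determines the
direction in which dependency pairs are narrowed when searching for loops.
Theorem~\ref{thm:complete} adapts these ideas to arbitrary infinite rewrite
sequences for $\unf(\cR)$.

\item Meseguer and Thati show that narrowing may miss solutions of a
reachability goal when these solutions are reducible~\cite{meseguerT07}.
Steps below variables are also the source of our examples. For
reachability, they recover completeness for all TRSs by back-and-forth
narrowing~\cite{thatiM06}. Theorems~\ref{thm:three} and~\ref{thm:one} show
that no finitary unfolding does the same for non-termination.

\item Termination of TRSs is $\Pi^0_2$-complete~\cite{endrullisGSZ11}, so no
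effective proof system captures non-termination. This does not settle the
question of~\cite{payet24}, because the non-termination of an infinite set of
unfolded rules need not be semi-decidable. Indeed, $\unf$ preserves
non-termination for all left-linear TRSs. It does not imply
Theorem~\ref{thm:cycles} either, since the existence of a cycle is
semi-decidable.

\item Pattern rules~\cite{emmesEG12}, adapted to logic programs
in~\cite{payet25}, describe infinitely many rewrite sequences at once, and
tree automata~\cite{endrullisZ15} avoid unfolding altogether. These
techniques are not finitary unfoldings, and we do not claim that they fail
on the TRSs of Section~\ref{sect:binary}. Corollary~\ref{coro:cycles} applies
to a pattern-based unfolding only if its short derivations rewrite in a
computable finite set of periodic families of positions.
\end{itemize}

\section{Conclusion}\label{sect:conclusion}
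We have shown that the dependency pair unfolding preserves non-termination
for left-linear, right-linear and locally confluent overlay systems. In
general it does not, and no finitary unfolding does, already for a single
rule. A decidable restriction on positions that preserves cycles must, on
some input, allow exponentially many positions of each depth. We do not know
whether Theorem~\ref{thm:cycles} remains true when only cycles of one-rule
TRSs have to be preserved.

\begin{thebibliography}{99}
\bibitem{artsG00}
T.~Arts and J.~Giesl.
Termination of term rewriting using dependency pairs.
\emph{Theoretical Computer Science}, 236(1--2):133--178, 2000.

\bibitem{baaderN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}.
Cambridge University Press, 1998.

\bibitem{codishT99}
M.~Codish and C.~Taboch.
A semantic basis for the termination analysis of logic programs.
\emph{Journal of Logic Programming}, 41(1):103--123, 1999.

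\bibitem{dershowitz81}
N.~Dershowitz.
Termination of linear rewriting systems.
In \emph{Proc.\ ICALP 1981}, LNCS 115. Springer, 1981.

\bibitem{emmesEG12}
F.~Emmes, T.~Enger, and J.~Giesl.
Proving non-looping non-termination automatically.
In \emph{Proc.\ IJCAR 2012}, LNCS 7364. Springer, 2012.

\bibitem{endrullisGSZ11}
J.~Endrullis, H.~Geuvers, J.~G. Simonsen, and H.~Zantema.
Levels of undecidability in rewriting.
\emph{Information and Computation}, 209(2):227--245, 2011.

\bibitem{endrullisZ15}
J.~Endrullis and H.~Zantema.
Proving non-termination by finite automata.
In \emph{Proc.\ RTA 2015}, LIPIcs 36, 2015.

\bibitem{geupel89}
O.~Geupel.
Overlap closures and termination of term rewriting systems.
Technical Report MIP-8922, Universit\"at Passau, 1989.

\bibitem{gieslTS05}
J.~Giesl, R.~Thiemann, and P.~Schneider-Kamp.
Proving and disproving termination of higher-order functions.
In \emph{Proc.\ FroCoS 2005}, LNCS 3717. Springer, 2005.

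\bibitem{gramlich95}
B.~Gramlich.
Abstract relations between restricted termination and confluence properties
of rewrite systems.
\emph{Fundamenta Informaticae}, 24(1--2):3--23, 1995.

\bibitem{guttagKM83}
J.~V. Guttag, D.~Kapur, and D.~R. Musser.
On proving uniform termination and restricted termination of rewriting
systems.
\emph{SIAM Journal on Computing}, 12(1):189--214, 1983.

\bibitem{hirokawaM04}
N.~Hirokawa and A.~Middeldorp.
Dependency pairs revisited.
In \emph{Proc.\ RTA 2004}, LNCS 3091, pages 249--268. Springer, 2004.

\bibitem{meseguerT07}
J.~Meseguer and P.~Thati.
Symbolic reachability analysis using narrowing and its application to
verification of cryptographic protocols.
\emph{Higher-Order and Symbolic Computation}, 20(1--2):123--160, 2007.

\bibitem{payet08}
\'E.~Payet.
Loop detection in term rewriting using the eliminating unfoldings.
\emph{Theoretical Computer Science}, 403(2--3):307--327, 2008.

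\bibitem{payet18}
\'E.~Payet.
Guided unfoldings for finding loops in standard term rewriting.
In \emph{Proc.\ LOPSTR 2018}. arXiv:1808.05065.

\bibitem{payet24}
\'E.~Payet.
Non-termination in term rewriting and logic programming.
arXiv:2312.13949, 2023.

\bibitem{payet25}
\'E.~Payet.
Non-termination of logic programs using patterns.
arXiv:2507.09390, 2025.

\bibitem{rogers67}
H.~Rogers, Jr.
\emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\bibitem{thatiM06}
P.~Thati and J.~Meseguer.
Complete symbolic reachability analysis using back-and-forth narrowing.
\emph{Theoretical Computer Science}, 366(1--2):163--179, 2006.

\bibitem{zantemaG96}
H.~Zantema and A.~Geser.
Non-looping rewriting.
Technical Report UU-CS-1996-03, Utrecht University, 1996.
\end{thebibliography}

\end{document}
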